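# Minimum Ratio Canceling with Weights $r^{-p}$ is Oracle Polynomial on Networks for Every Fixed $p\ge 0$, but on Linear Programs Only for $p=1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum mean cycle canceling gives weight $1$ to an arc of residual capacity $r$, and Wallacher's minimum ratio canceling gives it weight $1/r$. This paper asks which other weights $f(r)$ work. For minimum cost flow with finite integral data and an exact minimum ratio oracle, we show that $f(r)=r^{-p}$ gives a polynomial number of iterations for every fixed $p\ge0$. For fixed $p\in[0,1]$ the bound is $O(mn^{1-p}\log(nCU))$, which interpolates between the bounds of Goldberg and Tarjan and of Wallacher. These results extend to unimodular linear spaces. Monotonicity of $f$ is not enough: we construct a nonincreasing $f$, lying between $1/r$ and $1$ for $r\ge1$, that needs exponentially many iterations on planar networks. For general linear programs, a nonincreasing $f$ always halves the optimality gap within $\mathrm{poly}(m)$ iterations if and only if it is within a constant factor of $1/r$.

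**Keywords:** cycle canceling, minimum ratio cycle, minimum mean cycle, weight function, unimodular linear space, minimum cost flow.

## 1 Introduction

Two well-known algorithms for minimum cost flow repeatedly cancel a residual cycle with the smallest ratio of cost to weight. Consider a network with $n$ nodes, $m$ edges, integral costs bounded by $C$, and integral capacities bounded by $U$. Goldberg and Tarjan [7] use unit weights and need $O(mn\log(nC))$ iterations. Karzanov and McCormick [8] carried their method over to unimodular linear spaces. Wallacher [13] gives weight $1/r$ to an arc of residual capacity $r$ and needs $O(m\log(nCU))$ iterations. McCormick and Shioura [9] proved that his rule, with a final rounding, is oracle polynomial for all linear programs. They also proved that, unlike the rule of [7], it is not strongly polynomial on networks.

As [9] points out, only the weights distinguish the two algorithms. Their analyses, however, are unrelated. The first follows the best ratio and relies on the weights being equal. The second follows the optimality gap and relies on the product of weight and residual capacity being constant. Neither argument gives a polynomial bound for $1/\sqrt r$ or $1/r^2$. Are the two known rules isolated successes, or do they belong to a family?

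We know of no earlier answer. Wallacher also studied some other weights, in an unpublished manuscript that we know only through later accounts. Dadush, Koh, Natura, and Végh [3] keep the weight $1/r$ and add steps of a second kind. Ekbatani, Natura, and Végh [6] analyze unit weights for general matrices. The almost-linear time algorithm of Chen et al. [2] uses an exponent slightly above one, but it takes short steps guided by the gradient of a potential function. Our subject is the plain canceling method, with the original costs and full steps, and we do not compete with the running time of [2].

Section 2 shows that there is a family. Suppose that the constraint matrix is totally unimodular and that its cycles have at most $k$ elements. For fixed $0<p<1$, the weight $r^{-p}$ needs $O(mk^{1-p}\log(mCU))$ iterations. We also get a polynomial bound for every nonincreasing $f$ such that $r^pf(r)$ is nondecreasing for some fixed $p$. As in Edmonds and Karp [5], progress comes from an arc being a bottleneck twice. The difficulty is that the iterations in between can have very different step sizes, and they change the weights. We handle this by carrying a circulation backward through the run, repairing it with the canceled cycles and discarding the parts that are not needed.

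Section 3 specializes these bounds to networks. It then shows that some regularity of $f$ is necessary, by constructing one nonincreasing $f$ that needs $2^{\Omega(m)}$ iterations on planar networks. Section 4 shows that for general linear programs the family shrinks to Wallacher's weight, up to constant factors. We leave open whether the factor $k^{1-p}$ is tight, and whether the degree of the polynomial must grow with $p$.

## 2 Minimum Ratio Canceling with a General Weight Function

We consider the following problem, with $m\ge2$ variables and finite bounds:

$$\text{(LP)}\qquad \text{Minimize } c^Tx\quad\text{subject to}\quad Mx=0,\quad l\le x\le u.$$

Each variable $j$ gives two opposite *arcs* $(j,+)$ and $(j,-)$, and $\bar a$ denotes the opposite of $a$. For a vector $y$ put $y(j,\pm)=\pm y(j)$. The *residual capacities* at a feasible $x$ are $r_x(j,+)=u(j)-x(j)$ and $r_x(j,-)=x(j)-l(j)$. A vector $y$ is *augmenting* at $x$ if $My=0$ and $r_x(a)>0$ whenever $y(a)>0$. A *cycle* is a nonzero vector of $\ker M$ with minimal support.

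A *weight function* is a nonincreasing $f:(0,\infty)\to(0,\infty)$. The weight of an augmenting $y$ is

$$w_x(y)=\sum_{a:\,y(a)>0}y(a)f(r_x(a)).$$

**Algorithm MinRat($f$)**

Step 0: Start from a feasible $x=x_0$.

Step 1: Stop if no augmenting cycle has negative cost.

Step 2: Ask the oracle for an augmenting cycle $Q$ minimizing $c^TQ/w_x(Q)$, with ties broken arbitrarily.

Step 3: Replace $x$ by $x+\alpha Q$ for the largest feasible $\alpha$, and return to Step 1.

For the rest of this section $M$ is totally unimodular and $c,l,u,x_0$ are integral. We scale cycles to be $\{0,\pm1\}$ vectors and identify a cycle with the set of arcs on which it equals $1$. All iterates are then integral. Every $y\in\ker M$ has a *conformal decomposition*: it is a nonnegative combination of cycles contained in $\{a: y(a)>0\}$, with integral coefficients if $y$ is integral (see [12]). Let $k$ be the largest size of a cycle, and put

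$$C=\max_j|c(j)|,\qquad U=\max_j\,(u(j)-l(j)),\qquad W=\max\{2,\,f(1)/f(U)\},\qquad \Lambda=\ln(kCW).$$

We may assume $k,C,U\ge1$.

Iteration $t$ starts at $x_t$, with residual capacities $r_t$ and weight $w_t$, and cancels $Q_t$ by the amount $\alpha_t$. Fix a *bottleneck* $e_t\in Q_t$, that is, an arc with $r_t(e_t)=\alpha_t$. Put $\lambda_t=-c^TQ_t/w_t(Q_t)>0$. The *slack* of a vector $y$ augmenting at $x_t$ is

$$\sigma_t(y)=c^Ty/\lambda_t+w_t(y).$$

Slack is additive over conformal decompositions. Hence the choice of $Q_t$ gives $\sigma_t(y)\ge0=\sigma_t(Q_t)$.

**Lemma 2.1** *Let $Z$ be a cycle augmenting at $x_{t+1}$, and let $R=\{a\in Z:\bar a\in Q_t\}$. Then $r_t\ge r_{t+1}$ on $Z\setminus R$, the vector $Z+Q_t$ is augmenting at $x_t$, and*

$$0\le\sigma_t(Z+Q_t)\le c^TZ/\lambda_t+\sum_{a\in Z\setminus R}f(r_t(a)).$$

*In particular, $\lambda_{t+1}\le\lambda_t$.*

**Proof.** Iteration $t$ increases only the residual capacities of arcs opposite to $Q_t$. Counted with multiplicity, the positive arcs of $Z+Q_t$ are those of $Z\setminus R$ together with some arcs of $Q_t$. The inequalities now follow from $\sigma_t(Q_t)=0$. For $Z=Q_{t+1}$ they give $c^TQ_{t+1}/\lambda_t+w_{t+1}(Q_{t+1})\ge0$, which is the last claim. ∎

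For every iteration except the last, put $\delta_t=1-\lambda_{t+1}/\lambda_t\ge0$. Since $1/(kf(1))\le\lambda_t\le C/f(U)$, we have

$$\sum_t\delta_t\le\sum_t\ln(\lambda_t/\lambda_{t+1})\le\Lambda.\tag{1}$$

Also, for any vector $y$ and number $\omega$ with $c^Ty/\lambda_{t+1}+\omega\ge0$,

$$c^Ty/\lambda_t+\omega\le(c^Ty/\lambda_{t+1}+\omega)+\delta_t\omega.\tag{2}$$

Indeed, the left side equals $(1-\delta_t)(c^Ty/\lambda_{t+1}+\omega)+\delta_t\omega$. By (1), it suffices to bound sums of consecutive $\delta_t$ from below.

### 2.1 Exponents Between Zero and One

Let $f(r)=r^{-p}$ with $0<p<1$. Let $I=\{t_0,\dots,t_1\}$ consist of $4m$ consecutive iterations, not including the last one. Call $t\in I$ a *repeat* if $e_t$ was the bottleneck of an earlier iteration of $I$. There are $2m$ arcs, so the number $\nu$ of repeats is at least $2m$.

Fix a power of two $\Theta$. Let $E_\Theta$ be the set of repeats with $\Theta\le\alpha_t<2\Theta$, let $\nu_\Theta=|E_\Theta|$, and let $A_\Theta=\{e_t:t\in E_\Theta\}$. We define vectors $y_t=y_t^\Theta$ backward in time, starting from $y_{t_1+1}=0$. Put

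$$z_t=y_{t+1}+\alpha_tQ_t,$$

and take a conformal decomposition $z_t=\sum_i\beta_iZ_i$. Then put $y_t=\sum_i\beta_i'Z_i$, where

$$\beta_i'=\beta_i\max_{e\in A_\Theta\cap Z_i}\min\{1,\,4\Theta/z_t(e)\}$$

and an empty maximum is $0$. These vectors have four properties.

(a) Both $x_t+z_t$ and $x_t+y_t$ are feasible. This follows by induction, since $x_t+z_t=x_{t+1}+y_{t+1}$.

(b) $\sum_a y_t(a)^+\le4k\Theta\nu_\Theta$, since each $e\in A_\Theta$ accounts for at most $4\Theta$ of $\sum_i\beta_i'$.

(c) If $e\in A_\Theta$ and $0<z_t(e)\le4\Theta$, then $y_t(e)=z_t(e)$.

(d) $\sigma_t(y_t)\le\sigma_t(z_t)$, since the discarded cycles have nonnegative slack.

**Lemma 2.2** $\displaystyle (1-2^{-p})\,\Theta^{1-p}\nu_\Theta\le\sum_{t\in I}\delta_t\,w_{t+1}(y_{t+1}).$

**Proof.** Put $\varphi(v,r)=vr^{-p}$ for $0<v\le r$, and $\varphi(v,r)=0$ for $v\le0$. Define the *saving* on arc $a$ in iteration $t$ by

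$$g_t(a)=\varphi(y_{t+1}(a),r_{t+1}(a))+\varphi(\alpha_tQ_t(a),r_t(a))-\varphi(z_t(a),r_t(a)).$$

Using (d), then $\sigma_t(Q_t)=0$, and then (2), we obtain

$$\sigma_t(y_t)\le c^Ty_{t+1}/\lambda_t+w_{t+1}(y_{t+1})-\sum_ag_t(a)\le\sigma_{t+1}(y_{t+1})+\delta_tw_{t+1}(y_{t+1})-\sum_ag_t(a).$$

Sum over $I$. Since $\sigma_{t_0}(y_{t_0})\ge0$ and $y_{t_1+1}=0$, the total saving is at most the right side of the lemma.

Every saving is nonnegative. If $Q_t(a)=0$, it is zero. If $Q_t(a)=1$, use $z_t(a)^+\le y_{t+1}(a)^++\alpha_t$ and $r_t(a)\ge r_{t+1}(a)$. If $Q_t(a)=-1$, write $v=y_{t+1}(a)$ and $r=r_{t+1}(a)$, so that $v\le r$ by (a). We may assume $v>\alpha_t$, and then

$$\varphi(v-\alpha_t,r-\alpha_t)=\frac{v-\alpha_t}{r-\alpha_t}\,(r-\alpha_t)^{1-p}\le\frac vr\,r^{1-p}=\varphi(v,r).$$

Now take $t\in E_\Theta$, let $e=e_t$, and let $t'\in I$ be the last earlier iteration with bottleneck $e$. Let $h\le t$ be the largest index such that $z_h(e)\le0$ or $r_h(e)\ge4\Theta$. Since $r_{t'+1}(e)=0$, property (a) shows that $h$ exists and that $h>t'$. For $h<i\le t$ we have $0<z_i(e)\le r_i(e)<4\Theta$, so $y_i(e)=z_i(e)$ by (c). Also $y_{t+1}(e)\le r_{t+1}(e)=0$. With $D=\{i: h\le i\le t,\ e\in Q_i\}$, the savings therefore telescope:

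$$\sum_{i=h}^tg_i(e)=\sum_{i\in D}\alpha_ir_i(e)^{-p}-\varphi(z_h(e),r_h(e)).$$

If $z_h(e)\le0$, this is at least the term $i=t$, which is $\alpha_t^{1-p}$. Otherwise $r_h(e)\ge4\Theta>2\alpha_t$, and $r_h(e)\ge r_i(e)$ for all $i\in D$. Since $z_h(e)\le\sum_{i\in D}\alpha_i$, the sum is then at least

$$\sum_{i\in D}\alpha_i\bigl(r_i(e)^{-p}-r_h(e)^{-p}\bigr)\ge(1-2^{-p})\alpha_t^{1-p}.$$

Repeats with the same bottleneck have disjoint intervals $(t',t]$, so no saving is counted twice. ∎

We now add up the scales $\Theta$. Their number does not enter the bound, because feasibility limits how much each scale can use a given arc.

**Theorem 2.3** *Let $M$ be totally unimodular, let $c,l,u,x_0$ be integral, and let $f(r)=r^{-p}$ with $0<p<1$. Then the number of iterations of* MinRat($f$) *is*

$$O\!\left(\frac{m\,k^{1-p}\log(2kCU)}{p(1-p)}\right).$$

**Proof.** Fix $t\in I$ and an arc $a$ with $r=r_{t+1}(a)>0$. Put $v_\Theta=y^\Theta_{t+1}(a)^+/\Theta$ and $v(a)=\sum_\Theta v_\Theta$. By (a), $v_\Theta\le r/\Theta$. The contribution of $a$ to

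$$S_t=\sum_\Theta\Theta^{p-1}w_{t+1}(y_{t+1}^\Theta)$$

is $\sum_\Theta v_\Theta(\Theta/r)^p$. The terms with $r/\Theta\ge v(a)$ add up to at most $v(a)^{1-p}$. Each other term is at most $(r/\Theta)^{1-p}$, and these bounds form a geometric series with sum at most $v(a)^{1-p}/(1-2^{p-1})$.

By (b), $\sum_av(a)\le4k\nu$. Concavity and $2m\le\nu$ give

$$\sum_av(a)^{1-p}\le(2m)^p(4k\nu)^{1-p}\le4k^{1-p}\nu.$$

Thus $S_t\le8k^{1-p}\nu/(1-2^{p-1})$. Dividing Lemma 2.2 by $\Theta^{1-p}$ and summing over $\Theta$ gives $(1-2^{-p})\nu\le\sum_{t\in I}\delta_tS_t$. Since $1-2^{-q}\ge q/2$ for $0\le q\le1$, we conclude that

$$\sum_{t\in I}\delta_t\ge\frac{p(1-p)}{32\,k^{1-p}}.$$

The theorem follows from (1), as $|I|=4m$ and $\Lambda\le\ln(2kCU)$. ∎

### 2.2 Larger Exponents and Other Weight Functions

For $p>1$ the savings above can be negative, and very small steps can involve very heavy arcs. We therefore carry a single cycle backward and repair it only at large steps. Call a weight function *$p$-tame* if $r^pf(r)$ is nondecreasing, where $p\ge0$. Besides $r^{-p}$, examples include the $1$-tame functions $1/(1+r)$, $1+1/r$ and $\ln(1+1/r)$.

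**Lemma 2.4** *Suppose that $t'<t$ and that $e_{t'}$ and $e_t$ belong to the same variable. Put $\delta=\sum_{i=t'}^{t-1}\delta_i$.*

(i) *If $f$ is $p$-tame and $t-t'\le m$, then $\delta\ge1/(k(3m)^p)$.*

(ii) *For every weight function, $f(\alpha_t)\le k\delta\max_{t'<i\le t}f(\alpha_i)$.*

**Proof.** Write $e=e_t$ and $\alpha=\alpha_t$. Let $h<t$ be the last iteration with $\bar e\in Q_h$. It exists and $h\ge t'$, because either $e_{t'}=\bar e$ or iteration $t'$ saturated $e$. Note that $r_i(e)\ge\alpha$ for $h<i\le t$.

For (i) put $\eta=\alpha/m$ and $\gamma=(1-1/m)^{-p}$. For (ii) put $\eta=\min_{t'<i\le t}\alpha_i$ and $\gamma=1$. Let $H=kf(\eta)$. In case (i) we have $H\le km^pf(\alpha)$ and $\gamma^{m-1}\le3^p$. So both claims follow from

$$f(\alpha)\le\gamma^{t-h-1}H\delta.\tag{3}$$

Suppose that (3) fails. For $h<i\le t$, call a cycle $Z$ *wide* at $i$ if $e\in Z$ and $r_i\ge\eta$ on $Z$. Let $\hat w_i(Z)$ be $w_i(Z)$ with the term for $e$ replaced by $f(\alpha)$, and put $\hat\sigma_i(Z)=c^TZ/\lambda_i+\hat w_i(Z)$. Then $w_i(Z)\le\hat w_i(Z)\le H$ and $\hat\sigma_i(Z)\ge0$. For $i=t,t-1,\dots,h+1$ we construct a cycle $Z_i$, wide at $i$, with

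$$\hat\sigma_i(Z_i)\le\gamma^{t-i}H\sum_{j=i}^{t-1}\delta_j.$$

Start with $Z_t=Q_t$. Given $Z=Z_{i+1}$ with $i\ge h$, put $\xi=c^TZ/\lambda_i+\hat w_{i+1}(Z)$. By (2) and the failure of (3),

$$\xi\le\gamma^{t-i-1}H\sum_{j=i}^{t-1}\delta_j<f(\alpha).$$

Let $R=\{a\in Z:\bar a\in Q_i\}$. By Lemma 2.1,

$$\text{the terms of }\hat w_{i+1}(Z)\text{ that belong to }R\text{ add up to at most }\xi.\tag{4}$$

Assume first that $i>h$, so that $e\notin R$. It suffices to find a wide $Z_i$ with $\hat\sigma_i(Z_i)\le\gamma\xi$.

If $\alpha_i\ge\eta$, let $Z_i$ be a cycle containing $e$ in an integral conformal decomposition of $Z+Q_i$. Its arcs lie in $(Z\setminus R)\cup Q_i$, so it is wide at $i$. Moreover $\sigma_i(Z_i)\le\sigma_i(Z+Q_i)$. Apply Lemma 2.1 and add $f(\alpha)-f(r_i(e))$ to both sides. This gives $\hat\sigma_i(Z_i)\le\xi$.

If $\alpha_i<\eta$, we are in case (i), and we take $Z_i=Z$. By (4), each $a\in R$ has $f(r_{i+1}(a))<f(\alpha)$, and hence $r_{i+1}(a)>\alpha$. Therefore

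$$r_i(a)=r_{i+1}(a)-\alpha_i\ge(1-1/m)\,r_{i+1}(a)\ge\eta,$$

and tameness gives $f(r_i(a))\le\gamma f(r_{i+1}(a))$. The other arcs of $Z$ have $r_i\ge r_{i+1}$. So $Z$ is wide at $i$, and (4) gives $\hat\sigma_i(Z)\le\xi+(\gamma-1)\xi=\gamma\xi$.

Finally we reach $i=h$. Here $e\in R$, so (4) gives $f(\alpha)\le\xi$, a contradiction. ∎

**Theorem 2.5** *Let $M$ be totally unimodular and let $c,l,u,x_0$ be integral.*

(i) *If $f$ is $p$-tame, then* MinRat($f$) *takes $O(mk(3m)^p\log(2kCU^p))$ iterations.*

(ii) *For every weight function, it takes $O\bigl(mk\Lambda\exp(2\sqrt{\ln(m+1)\ln W})\bigr)$ iterations.*

**Proof.** Among any $m+1$ iterations, two have bottlenecks on the same variable. Thus (i) follows from Lemma 2.4 (i) and (1), since $W\le2U^p$.

For (ii), put $\Gamma=\exp\sqrt{\ln(m+1)\ln W}$. By (1), the run splits into at most $1+k\Gamma\Lambda$ intervals such that, in each one, the $\delta_i$ other than the last add up to less than $1/(k\Gamma)$. Give iteration $t$ the class $\lfloor\log_\Gamma(f(\alpha_t)/f(U))\rfloor$, which lies between $0$ and $\log_\Gamma W$. By Lemma 2.4 (ii), a subinterval whose classes are all at most $q$ contains at most $m$ iterations of class $q$. By induction on $q$, its length is less than $(m+1)^{q+1}$. So each interval has length less than $(m+1)^{1+\log_\Gamma W}=(m+1)\Gamma$. ∎

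## 3 Specialization to Networks

Let $M$ be the incidence matrix of a directed graph with $n\ge2$ nodes and $m$ edges. Each edge is a variable and gives a forward and a backward arc. Now (LP) is the minimum cost flow problem, and $k\le n$. Section 2, together with Wallacher's bound [13, 9] for $p=1$, gives the following.

**Theorem 3.1** *Fix $p\ge0$. For minimum cost flow with integral $c,l,u,x_0$, the number of iterations of* MinRat($r^{-p}$) *is $O(mn^{1-p}\log(nCU))$ if $p\le1$, and $O(m^{1+p}n\log(nCU))$ if $p>1$.*

Step 2 can be carried out by Megiddo's method [10]. So a tame $f$ whose values at integers are rational and computable in polynomial time gives a polynomial algorithm without an oracle.

We next show that tameness cannot simply be dropped. The instance is a binary counter made of nested bridges. Such nesting goes back to Zadeh [14]. The use of slowly changing residual capacities to schedule the cycles is adapted from the instances of Queyranne [11] and of [9].

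For $L\ge1$ put

$$N=2^L,\qquad K=2^9N^2,\qquad B=2^{25L^3},$$
$$F_j=K^{L+1-j}\ \ (0\le j\le L+1),\qquad D_j=2^{L-j+2}K^j,\quad \Delta_j=B+D_j\ \ (1\le j\le L),$$

and $\Delta_{L+1}=\infty$. Note that $D_j\le2NK^j$ and $K^{L+1}\le2^{22L^2}\le B/8$. Define $f_L(r)=2NF_0$ for $r<\Delta_1$, and

$$f_L(r)=\max\Bigl\{\Bigl(2N-\frac{r-\Delta_j}{K^j}\Bigr)F_j,\ 2NF_{j+1}\Bigr\}\qquad(\Delta_j\le r<\Delta_{j+1}).$$

This function is nonincreasing, and it equals $2N$ for $r\ge9B/8$. Writing $\rho_j(d)=\Delta_j+(2N-d)K^j$, we have

$$f_L(\rho_j(d))=dF_j\qquad(1/2\le d\le2N).\tag{5}$$

The network $G_{L+1}$ is a single node $s_{L+1}=t_{L+1}$. We obtain $G_j$ from $G_{j+1}$ by adding four nodes $s=s_j$, $v$, $z$, $t=t_j$ and the seven edges of *level $j$* in Table 1. There $s'=s_{j+1}$ and $t'=t_{j+1}$. By induction, $G_j$ has a plane drawing with $s_j$ and $t_j$ on the outer face. Our instance is $G_1$, with $x_0=0$.

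Table 1: The edges of level $j$

| edge | cost | $u$ | $-l$ |
|---|---|---|---|
| key $(v,z)$ | $0$ | $\Delta_j$ | $0$ |
| clock $(z,t)$ | $0$ | $\rho_j(2^{L-j})$ | $B/4$ |
| clock $(v,s)$ | $0$ | $\rho_j(3\cdot2^{L-j})$ | $B/4$ |
| $(v,s')$, $(t',t)$ | $F_j$ | $B/4$ | $5B/4$ |
| $(z,s')$, $(t',s)$ | $F_j$ | $5B/4$ | $B/4$ |

Call an arc *open* if its residual capacity is at least $B$. We describe two states of a level by listing its open arcs.

- *Resting:* $s\to v,\ v\to z,\ z\to t,\ v\to s',\ z\to s',\ t'\to t,\ t'\to s$.
- *Loaded:* $v\to s,\ v\to z,\ z\to t,\ s'\to v,\ z\to s',\ t\to t',\ t'\to s$.

A level can also be in the *mirror image* of either state, in which $s$ is exchanged with $t$ and $v$ with $z$. Statements about a mirrored level are to be read after this exchange. Initially all levels are loaded and unmirrored.

Let $\leadsto$ denote a path in $G_{j+1}$. Pushing about $B$ units along $s\to v\to s'\leadsto t'\to t$ *loads* a resting level. Pushing $\Delta_j$ units around $v\to z\to t\to t'\leadsto s'\to v$ *fires* a loaded level, which becomes resting with the opposite orientation.

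Consider the following schedule. For $i=1,\dots,N-1$, let $j$ be such that $i$ is an odd multiple of $2^{L-j}$. Step $i$ pushes $\Delta_j$ units around the cycle $Z_i$ that fires level $j$ and loads levels $j+1,\dots,L$.

This is well defined. Each level is alternately fired and loaded. Before step $i$, a level $h>j$ has fired $i/2^{L-h+1}$ times. This number is odd for $h=j+1$, so the loading path of that level runs from $t_{j+1}$ to $s_{j+1}$, as needed. It is even for $h>j+1$, so the loading path runs from $s_h$ to $t_h$, again as needed.

**Lemma 3.2** *The schedule is feasible, each step saturates a key, and the open arcs are always as described. Let $d_j$ be the least odd multiple of $2^{L-j}$ that is at least $i$. Before step $i$, the open arcs of level $j$ have these weights under $f_L$: the key has weight $2NF_j$; the arc $z\to t$ has weight in $[(d_j-0.1)F_j,\ d_jF_j]$; the arc $v\to s$, if open, has weight at most $2NF_j$; and all others have weight $2N$.*

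**Proof.** Each edge is used fewer than $N$ times, in alternating directions, by amounts in $[B,B+D_L]$. A residual capacity that starts at $B/4$ or $5B/4$ therefore alternates between these two values, up to an error of $ND_L\le B/8$. The key of level $j$ is used only by the amount $\Delta_j$.

The forward arc of a clock is used at every second firing of its level, that is, once in $2^{L-j+2}$ steps. It then loses $\Delta_j$, and at the next loading it regains $\Delta_h$ for some $h<j$. We have

$$\rho_j(d)-\Delta_j+\Delta_h=\rho_j(d+2^{L-j+2})+D_h.$$

The terms $D_h$ add up to at most $2N^2K^{j-1}\le K^j/10$. So initially and after each refill, its residual capacity lies between $\rho_j(d)$ and $\rho_j(d-0.1)$, where $d\le3N/2$ is the step at which it is next due. Between use and refill, its residual capacity lies in $[0,2NK^j]$. The claims now follow from (5). ∎

**Lemma 3.3** *Let $f$ be a weight function that equals a constant multiple of $f_L$ on $[B,2B]$. Before step $i$, the cycle $Z_i$ is the unique minimum ratio cycle.*

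**Proof.** We may take the constant to be $1$. All residual capacities are below $2B$. For $\tau\in[i-\frac12,i+\frac12]$ put $\theta=N+\tau/2\le3N/2$. Define the *length* of a residual arc as its weight plus $\theta$ times its cost. We will find $\tau$ for which $Z_i$ has length zero and all other augmenting cycles have positive length. This proves the lemma.

A cycle with an arc that is not open has length at least $2NF_0-4\theta\sum_{j=1}^LF_j>0$. So we need only consider open arcs. An open arc of level $h$ has length at most $4NF_h$ in absolute value. Thus, when measuring a path or cycle in $G_j$, we may ignore all deeper levels and all weights equal to $2N$, at an error of at most

$$28N\sum_{h=j+1}^{L}F_h+14N\le44NF_{j+1}\le F_j/10.$$

Consider a cycle, and let $j$ be the smallest level that it uses. If level $j$ is resting, the cycle uses an arc of cost $F_j$ and none of cost $-F_j$, so its length is positive. If level $j$ is loaded, then no open arc of $G_j$ leaves $s$, and two forms remain. The cycle $v\to z\to s'\to v$ has cost zero, and so has positive length. A cycle $v\to z\to t\to t'\leadsto s'\to v$ has length in

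$$[(d_j-\tau-0.2)F_j,\ (d_j-\tau+0.1)F_j].$$

This is positive if $d_j\ge i+1$. Exactly one level $j$ has $d_j=i$, namely the one fired by $Z_i$. For this level the length is positive at $\tau=i-\frac12$ and negative at $\tau=i+\frac12$. Choose $\tau$ so that $Z_i$ has length zero.

It remains to show that $Z_i$ takes the unique shortest open route through the levels $h>j$, all of which are resting. An open path from $s$ to $t$ in $G_h$ has one of three forms:

- $s\to v\to z\to t$, of length at least $(2N+d_h-0.1)F_h$;
- $s\to v\to z\to s'\leadsto t'\to t$, of length at least $(4N+\tau-0.1)F_h$;
- $s\to v\to s'\leadsto t'\to t$, of length at most $(2N+\tau+0.1)F_h$.

Since $d_h\ge i+1\ge\tau+\frac12$, every path of the third form is shorter than every path of the other two. Applying this for $h=j+1,\dots,L$ gives exactly the route of $Z_i$. ∎

Finally we combine the functions $f_L$. Write $B_L=2^{25L^3}$. Put $f=1$ on $(0,B_1)$. On $[B_L,B_{L+1})$, let $f$ be the multiple of $f_L$ that makes $f$ continuous at $B_L$. On this interval $f$ drops by the factor $K^{L+1}\le2^{22L^2}$, so it stays at least $2^{-22L^3}\ge1/B_L$. Lemmas 3.2 and 3.3 apply to this $f$ for every $L$, and we obtain:

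**Theorem 3.4** *There is a weight function $f$, computable in polynomial time on the integers and satisfying $1/r\le f(r)\le1$ for $r\ge1$, with the following property. For every $L\ge1$ there is a planar network with $4L+1$ nodes, $7L$ edges and integral data of $O(L^3)$ bits each, on which* MinRat($f$) *takes at least $2^L-1$ iterations from the zero flow.*

The circulations of a planar graph are the tensions of its dual, so the same lower bound holds for the minimum cost tension problem. Also, with $f_L$ in place of $f$ we have $\ln W=O(L^2)$, and the run has length $\exp(\Omega(\sqrt{\ln W}))$. On these instances the exponent in Theorem 2.5 (ii) is thus correct up to a factor $O(\sqrt{\ln m})$.

## 4 General Linear Programs

We now allow an arbitrary matrix $M$. The weight $1/r$ makes the algorithm invariant under rescaling of the variables. For weights far from $1/r$, a rescaling makes the algorithm imitate the successive shortest path method. Rescaling is an established source of lower bounds for steepest edge rules; see Black [1].

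We use the simplified form of Zadeh's network [14] given by Disser and Skutella [4, Section 3.1], without perturbation and with costs doubled. It has $4L+1$ edges and integral costs and capacities. Its maximum flow value is $N=2^L$. The minimum cost of a flow, as a function of its value, has slope $2q$ on $[q,q+1]$ for $q=0,\dots,N-1$.

**Theorem 4.1** *Let $f$ be a weight function, and put $\psi(r)=rf(r)$ and $\kappa=\sup\psi/\inf\psi\in[1,\infty]$.*

(i) *If $\kappa<\infty$, then on every instance of* (LP) *each iteration of* MinRat($f$) *multiplies the optimality gap by at most $1-1/(\kappa m)$.*

(ii) *If $\kappa=\infty$, then for every $L\ge1$ there is a rational instance with $m=4L+2$ on which* MinRat($f$) *takes $2^L$ iterations from $x_0=0$. After half of them, more than a quarter of the gap remains. For $f(r)=r^{-p}$ with fixed $p\ge0$, $p\ne1$, the entries have $O(L)$ bits.*

**Proof.** Part (i) is the argument of [9, Lemma 2.2]. Let $x^*$ be optimal and let $x'$ be the iterate after $x$. Then $w_x(x^*-x)\le m\sup\psi$, while the bottleneck gives $w_x(x'-x)\ge\inf\psi$. By conformal decomposition, the ratio of $x'-x$ is at most that of $x^*-x$. Hence $c^T(x-x')\ge c^T(x-x^*)/(\kappa m)$.

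For (ii), add to the network above a return edge from sink to source, with capacity $N$ and cost $-2N$. For $2^i\le r\le2^{i+1}$ we have $\psi(2^{i+1})/2\le\psi(r)\le2\psi(2^i)$. So there are integral powers of two $\beta,\beta'$ with $\psi(\beta)>2mN^2\psi(\beta')$. For $f(r)=r^{-p}$ their exponents can be taken to be $O(L)$ in absolute value. Let the variable of each original edge be $\beta'$ times its flow, and let the variable of the return edge be $\beta/N$ times its flow. Rescale $M$, $c$ and the bounds accordingly.

Suppose that the current flow is integral, has value $q<N$, and has minimum cost for that value. This holds initially. Normalize cycles to carry one unit of flow. Every negative augmenting cycle uses the return edge forward, and that edge contributes the same weight $w_0\ge\psi(\beta)/N$ to each of them. Every other arc contributes at most $\psi(\beta')$. Thus all these cycles have weights in $[w_0,(1+\frac1{2N})w_0]$.

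Their costs are integers, and the least is $-2(N-q)\ge-2N$. It follows that every minimum ratio cycle has the least cost. Its capacity, measured in units of flow, is a positive integer. It equals $1$, because at $q+1$ either the slope changes or the return edge is saturated. So the hypothesis holds again with $q+1$ in place of $q$.

The run therefore has $N$ iterations, and the gap after $q$ of them is $(N-q)(N-q+1)$. ∎

Together with the rounding procedure of [9], this shows that $p=1$ is the only exponent $p\ge0$ for which reducing the gap with MinRat($r^{-p}$) and then rounding is oracle polynomial on all rational instances of (LP).
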